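# A short proof of asymptotic normality for the ridge estimator of error variance

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Liu, Zheng & Feng (2020) established consistency and asymptotic normality of a ridge-based estimator of error variance. In their setting $p/n\to\tau<\infty$, the errors have four moments, the covariates follow a factor model, and the penalty $\eta$ and coefficient vector $\beta$ satisfy $\eta\|\beta\|^2\to0$. We give a short, self-contained proof. Each error and its centred square are replaced together by a Gaussian pair, after which the characteristic function is an explicit integral. The proof covers every fixed $\eta>0$ with nonzero asymptotic variance. It also covers nonrandom sequences of penalties, provided that the asymptotic variance stays away from zero and, when $\tau\geqslant1$, so does $\eta$. Counterexamples show that neither proviso can be removed.

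*Some key words*: Lindeberg replacement; Quadratic form; Random matrix theory; Ridge regression; Variance estimation.

## 1. INTRODUCTION

Tests and prediction intervals in linear regression depend on an estimate of the noise level. Ridge regression supplies one even when there are more covariates than observations.

We work with the model
$$y_i=x_i^{\mathrm T}\beta+\varepsilon_i\quad(i=1,\ldots,n),\tag{1}$$
where $x_i\in\mathbb R^p$, the pairs $(x_i,\varepsilon_i)$ are independent and identically distributed, and $\varepsilon_i$ is independent of $x_i$. The errors have a fixed law with mean zero and variance $\sigma^2>0$. The dimension, the law of $x_i$ and the nonrandom vector $\beta$ may change with $n$.

Liu et al. (2020) introduced a ridge-based estimator of $\sigma^2$, and their Theorem 1 gives its limiting distribution. Choi & Park (2024) examined the estimator when the signal does not vanish, and Lam et al. (2026) proved consistency of a subsampled version. The difficult part of the theorem is a central limit theorem, under only four moments, for a quadratic form whose diagonal and off-diagonal parts both contribute.

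Limit theorems of this type were obtained by Jiang (1996), Kelejian & Prucha (2001) and Bhansali et al. (2007). The usual proof invokes the martingale central limit theorem. It must verify a Lindeberg condition and a law of large numbers for the conditional variances, which involve a second quadratic form. Dicker & Erdogdu (2017) used exchangeable pairs for sub-Gaussian variables, and Privault & Serafin (2022) derived rates from general Berry–Esseen bounds for functionals of independent variables. The spectral limit that enters the variance was studied by Silverstein (1995) and Bai & Zhou (2008). Yaskov (2016) gave a short derivation in the isotropic case, starting from martingale concentration of the Stieltjes transform.

In this note we prove the theorem of Liu et al. (2020) without any of these results. A quadratic form is affine in each pair $(\varepsilon_i,\varepsilon_i^2-\sigma^2)$, so these pairs can be exchanged for Gaussian pairs with the same covariance, and a Gaussian integral finishes the argument. No martingale, truncation or Stein equation is needed. We also derive the spectral limit directly, with no concentration step for the Stieltjes transform, and find that the fifth assumption of Liu et al. (2020) can be dropped when the penalty is fixed.

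The replacement method is due to Lindeberg (1922), and Rotar' (1979) developed it for multilinear forms. The closest precedents for our use of it are Mossel et al. (2010), who replace several functions of one variable jointly by Gaussian variables, and Wang & Xu (2021), who use replacement to calibrate a quadratic statistic in regression. Our resolvent identities are the standard ones of Silverstein (1995). The conclusions of our two lemmas are thus essentially known, and the contribution is the short route through them to the theorem. The supplement of Liu et al. (2020) was not available to us, and nothing from it is used.

## 2. ESTIMATION

Write $X=(x_1,\ldots,x_n)^{\mathrm T}$, $Y=(y_1,\ldots,y_n)^{\mathrm T}$, $\varepsilon=(\varepsilon_1,\ldots,\varepsilon_n)^{\mathrm T}$ and $S_n=n^{-1}X^{\mathrm T}X$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\circ$ the entrywise product. For $\eta>0$, let
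$$A_{1n}=n^{-1}X(S_n+\eta I_p)^{-1}X^{\mathrm T},\qquad B=I_n-A_{1n}=\eta(n^{-1}XX^{\mathrm T}+\eta I_n)^{-1}.$$
The eigenvalues of $B$ lie in $(0,1]$. The estimator of Liu et al. (2020) is
$$\hat\sigma^2=\frac{n^{-1}Y^{\mathrm T}(I_n-A_{1n})Y}{1-n^{-1}\mathrm{tr}(A_{1n})}=\frac{Y^{\mathrm T}BY}{\mathrm{tr}(B)},\tag{2}$$
and their assumptions are as follows.

*Assumption* 1. The ratio $\tau_n=p/n$ has a limit $\tau\in[0,\infty)$.

*Assumption* 2. The errors satisfy $E(\varepsilon_1^4)<\infty$.

*Assumption* 3. We can write $x_i=\mu+\Sigma^{1/2}z_i$, where the coordinates of $z_i$ have mean zero, variance one and fourth moment $3+\Delta$ for a constant $\Delta$. Their mixed moments of total order at most four factorize as they would under independence.

*Assumption* 4. For some constants, $0<c_1\leqslant\liminf_{p\to\infty}\lambda_{\min}(\Sigma)\leqslant\limsup_{p\to\infty}\lambda_{\max}(\Sigma)\leqslant C_1$.

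*Assumption* 5. (i) The quantity $a_n=n^{-1}\mathrm{tr}(A_{1n}\circ A_{1n})$ converges in probability to a constant $a$. (ii) In addition, $\mathrm{tr}(A_{1n}^2\circ A_{1n}^2)=o_{\mathrm p}[\{\mathrm{tr}(A_{1n}^2)-\mathrm{tr}(A_{1n}\circ A_{1n})\}^2]$.

*Remark* 1. The theorem is phrased in terms of the limiting spectral distribution $F$ of $S_n$ and its transform $m(\eta)=\int(x+\eta)^{-1}\,\mathrm dF(x)$. It therefore presupposes that $F$ exists, meaning that the spectral distribution $F_n$ of $S_n$ converges weakly in probability to a nonrandom distribution. Lemma 2 proves this when $\tau>0$ and the spectral distribution of $\Sigma$ converges. When $\tau=0$, every term involving $F$ vanishes and its existence is not required. Liu et al. (2020) write $a$ as $\tau\lim p^{-1}\mathrm{tr}(A_{1n}\circ A_{1n})$.

**THEOREM 1.** *Suppose that Assumptions 1–4 and 5(i) hold, that $F$ exists, and that $\eta\|\beta\|^2=o(1)$. Let $\eta>0$ be fixed or, more generally, be a nonrandom positive sequence such that*
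$$\tau<1\quad\text{or}\quad\liminf_{n\to\infty}\eta>0.\tag{3}$$
*Then $\hat\sigma^2\to\sigma^2$ in probability. Define*
$$\sigma_{\hat\sigma}^2=\frac{\{E(\varepsilon_1^4)-3\sigma^4\}a+\{E(\varepsilon_1^4)-\sigma^4\}[1-2\tau\{1-\eta m(\eta)\}]+2\tau\sigma^4\{1-2\eta m(\eta)-\eta^2m'(\eta)\}}{\{1-\tau+\tau\eta m(\eta)\}^2}.$$
*If $\liminf\sigma_{\hat\sigma}^2>0$, then*
$$n^{1/2}\sigma_{\hat\sigma}^{-1}\left\{\hat\sigma^2-\sigma^2-\frac{\eta\beta^{\mathrm T}S_n(S_n+\eta I_p)^{-1}\beta}{1-n^{-1}\mathrm{tr}(A_{1n})}\right\}\to N(0,1)\tag{4}$$
*in law. If also $n^{1/2}\eta\|\beta\|^2=o(1)$, then $n^{1/2}\sigma_{\hat\sigma}^{-1}(\hat\sigma^2-\sigma^2)\to N(0,1)$ in law.*

*Remark* 2. For fixed $\eta$, condition (3) is automatic, and the condition on $\sigma_{\hat\sigma}^2$ says only that (4) does not divide by zero. Theorem 1 is then the whole of the original theorem, without Assumption 5(ii). For sequences satisfying (3), we have $\liminf\sigma_{\hat\sigma}^2\geqslant\mathrm{var}(\varepsilon_1^2)$, so the variance condition can fail only if $\varepsilon_1=\pm\sigma$ almost surely.

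*Remark* 3. For fixed $\eta$, Assumption 5(i) follows from the other hypotheses, with $a=\tau^2\{1-\eta m(\eta)\}^2$. Consequently
$$\sigma_{\hat\sigma}^2=E(\varepsilon_1^4)-3\sigma^4+2\sigma^4\,\frac{1-\tau-\tau\eta^2m'(\eta)}{\{1-\tau+\tau\eta m(\eta)\}^2}.$$

## 3. COUNTEREXAMPLES

The original statement does not say whether $\eta$ may vary with $n$. If it may, then the statement is false without the two provisos in Theorem 1.

**PROPOSITION 1.** (i) *Suppose that Assumptions 1–4 hold and (3) fails. Then $\hat\sigma^2$ is inconsistent for some coefficient vectors with $\eta\|\beta\|^2\to0$. This can occur when Assumption 5 holds and $F$ exists.*

(ii) *Let $p=n$, $x_i\sim N(0,I_p)$, $\beta=0$, $\mathrm{pr}(\varepsilon_1=1)=\mathrm{pr}(\varepsilon_1=-1)=1/2$ and $\eta\to\infty$. Then Assumptions 1–5 and (3) hold and $F$ exists, but $\sigma_{\hat\sigma}^2\to0$ and (4) fails.*

## 4. DISCUSSION

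The normal approximation for the noise term uses only the bound $\|B\|\leqslant1$, and random matrix theory serves to identify the variance. For fixed $\eta$, Theorem 1 therefore holds without Assumptions 3 and 4, for any design independent of the errors for which $F$ and $a$ exist. The argument gives no rate of convergence, and it does not treat penalties chosen from the responses.

## SUPPLEMENTARY MATERIAL

Sections S1 and S2 form the complete proof of Theorem 1 for fixed $\eta$. Section S3 constructs $F$ and allows $\eta$ to vary, and § S4 proves the remaining statements.

### S1. Quadratic forms

Put $\kappa=E(\varepsilon_1^4)-3\sigma^4$. For a real symmetric $n\times n$ matrix $M$, the centred form $Q(M)=\varepsilon^{\mathrm T}M\varepsilon-\sigma^2\mathrm{tr}(M)$ has variance
$$v(M)=\mathrm{var}(\varepsilon_1^2)\sum_jM_{jj}^2+2\sigma^4\sum_{j\ne k}M_{jk}^2=\kappa\,\mathrm{tr}(M\circ M)+2\sigma^4\mathrm{tr}(M^2).$$

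**LEMMA 1.** *Under Assumption 2, for every $T>0$,*
$$E\{e^{\mathrm iQ(M)}\}-e^{-v(M)/2}\to0$$
*as $n\to\infty$, uniformly over nonrandom symmetric $M$ with $\|M\|\leqslant Tn^{-1/2}$.*

*Proof.* Rescale so that $\sigma=1$. The constant $K$ and all implied constants below depend only on $T$ and the error law. Write $M=\mathrm{diag}(d)+N$, where $N$ has zero diagonal. Then $|d_j|\leqslant Tn^{-1/2}$ and $\|N\|\leqslant2Tn^{-1/2}$. With $\xi_j=\varepsilon_j^2-1$,
$$Q(M)=q(\varepsilon,\xi),\qquad q(u,w)=u^{\mathrm T}Nu+d^{\mathrm T}w.$$
Let $g,g'\sim N(0,I_n)$ be independent of each other and of $\varepsilon$. Put $h=\gamma g+\rho g'$, where $\gamma=E(\varepsilon_1\xi_1)$ and $\rho^2=\mathrm{var}(\xi_1)-\gamma^2\geqslant0$.

The pairs $(\varepsilon_j,\xi_j)$ and $(g_j,h_j)$ have equal means and covariance matrices. Their characteristic functions $\phi$ and $\psi$ therefore differ by $o(\|s\|^2)$ as $s\to0$, and by at most 2 everywhere. Hence for each $\delta>0$ there is $K_\delta$ such that
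$$|\phi(s)-\psi(s)|\leqslant\delta\|s\|^2+K_\delta\|s\|^4\quad(s\in\mathbb R^2).$$

Replace $(\varepsilon_j,\xi_j)$ by $(g_j,h_j)$ for $j=1,\ldots,n$ in turn. Since $N_{jj}=0$, the function $q$ is affine in $(u_j,w_j)$, with slope
$$s_j=\Bigl(2\sum_{k\neq j}N_{jk}u_k,\ d_j\Bigr).$$
Conditioning on the other pairs shows that the $j$th replacement changes $E(e^{\mathrm iq})$ by at most $E|\phi(s_j)-\psi(s_j)|$. At every stage the $u_k$ are independent with mean zero and variance one, so
$$E\Bigl(\sum_kN_{jk}u_k\Bigr)^4\leqslant\max\{3,E(\varepsilon_1^4)\}\Bigl(\sum_kN_{jk}^2\Bigr)^2=O(\|N\|^4).$$
Thus $E\|s_j\|^4\leqslant K^2/n^2$ and $E\|s_j\|^2\leqslant K/n$. Summing over $j$ gives
$$\bigl|E\{e^{\mathrm iQ(M)}\}-E\{e^{\mathrm iq(g,h)}\}\bigr|\leqslant K\delta+K^2K_\delta/n.$$

Let $\lambda_k$ be the eigenvalues of $N$, and $f_k$ the coordinates of $d$ in a corresponding orthonormal eigenbasis. In that basis $g$ is still standard normal, and Gaussian integration gives
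$$E\{e^{\mathrm iq(g,h)}\}=e^{-\rho^2\|d\|^2/2}\prod_{k=1}^n(1-2\mathrm i\lambda_k)^{-1/2}\exp\left\{-\frac{\gamma^2f_k^2}{2(1-2\mathrm i\lambda_k)}\right\}.$$
Here $\sum_k\lambda_k=\mathrm{tr}(N)=0$, $\max_k|\lambda_k|=O(n^{-1/2})$ and $\sum_kf_k^2=\|d\|^2\leqslant T^2$. Since $-\tfrac12\log(1-2\mathrm i\lambda)=\mathrm i\lambda-\lambda^2+O(|\lambda|^3)$, the right-hand side equals
$$\exp\{-\mathrm{tr}(N^2)-(\gamma^2+\rho^2)\|d\|^2/2+O(n^{-1/2})\}=e^{-v(M)/2}+O(n^{-1/2}).$$
Let $n\to\infty$ and then $\delta\to0$. □

### S2. Proof of Theorem 1 for fixed $\eta$

The matrices $n^{-1}XX^{\mathrm T}$ and $S_n$ have the same nonzero eigenvalues. Hence, for $k=1,2$,
$$b_{kn}=n^{-1}\mathrm{tr}(B^k)=1-\tau_n+\tau_n\int\Bigl(\frac{\eta}{x+\eta}\Bigr)^k\mathrm dF_n(x).$$
Define $b_k$ by the same formula with $\tau$ and $F$ in place of $\tau_n$ and $F_n$, so that $b_1=1-\tau+\tau\eta m(\eta)$ and $b_2=1-\tau-\tau\eta^2m'(\eta)$. Then
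$$b_{kn}-b_k=o_{\mathrm p}(1)\quad(k=1,2),\qquad\liminf_{n\to\infty} b_1>0.\tag{S1}$$
The first assertion holds because the integrands are bounded and continuous. It implies $b_1\geqslant0$ for every $\eta>0$. As a function of $\eta$, $b_1$ is either strictly increasing or identically one, so it is positive. The rest of this section uses the constancy of $\eta$ only through (S1).

Since $X^{\mathrm T}BX=n\eta S_n(S_n+\eta I_p)^{-1}$, the quantity
$$r_n=n^{-1}\beta^{\mathrm T}X^{\mathrm T}BX\beta=\eta\beta^{\mathrm T}S_n(S_n+\eta I_p)^{-1}\beta$$
lies between 0 and $\eta\|\beta\|^2$. Substituting $Y=X\beta+\varepsilon$ in (2) gives
$$n^{1/2}b_{1n}(\hat\sigma^2-\sigma^2-r_n/b_{1n})=Q(n^{-1/2}B)+2n^{-1/2}\varepsilon^{\mathrm T}BX\beta.\tag{S2}$$
As $B-B^2$ is positive semidefinite, the last term has second moment at most $4\sigma^2E(r_n)\to0$. The first term on the right has conditional mean zero given $X$, and conditional variance
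$$v_n=v(n^{-1/2}B)=\kappa(a_n+2b_{1n}-1)+2\sigma^4b_{2n},$$
which is bounded. The right-hand side of (S2) is therefore $O_{\mathrm p}(1)$, and consistency follows from (S1).

The numerator in the definition of $\sigma_{\hat\sigma}^2$ is $\kappa a+(\kappa+2\sigma^4)(2b_1-1)+2\sigma^4(1-2b_1+b_2)$. Thus
$$b_1^2\sigma_{\hat\sigma}^2=\kappa(a+2b_1-1)+2\sigma^4b_2=v_n+o_{\mathrm p}(1).\tag{S3}$$
Suppose that $\liminf\sigma_{\hat\sigma}^2>0$ and fix $t\in\mathbb R$. Lemma 1, applied conditionally on $X$ to $M=tn^{-1/2}B/(b_1\sigma_{\hat\sigma})$, and bounded convergence give
$$E\exp\left\{\frac{\mathrm itQ(n^{-1/2}B)}{b_1\sigma_{\hat\sigma}}\right\}=E\exp\left(-\frac{t^2v_n}{2b_1^2\sigma_{\hat\sigma}^2}\right)+o(1)\to e^{-t^2/2}.$$
Since $b_{1n}/b_1\to1$ in probability, (S2) and Slutsky's theorem yield (4). The last assertion follows from $n^{1/2}r_n\leqslant n^{1/2}\eta\|\beta\|^2$. □

### S3. The spectral limit and varying $\eta$

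**LEMMA 2.** *Suppose that Assumptions 1, 3 and 4 hold with $\tau>0$, and that the spectral distribution of $\Sigma$ converges weakly to $H$. Then $F$ exists. For each fixed $\eta>0$, $b_1$ is the unique root $b\in(0,1)$ of*
$$b+\tau\int\frac{bx}{bx+\eta}\,\mathrm dH(x)=1,\tag{S4}$$
*and $n^{-1}\sum_j|B_{jj}-b|\to0$ in probability.*

*Proof.* The left-hand side of (S4) is continuous and strictly increasing in $b$, vanishes at 0 and exceeds one at 1. So the root $b$ exists and is unique.

We first prove the last assertion. Subtracting $\mu$ from every $x_j$ changes $XX^{\mathrm T}$, and hence $B$, by a matrix of rank at most two. The change in $B$ has norm at most one, so the absolute changes in the $B_{jj}$ sum to at most two. For this assertion we may therefore take $\mu=0$.

Put $R=(S_n+\eta I_p)^{-1}$ and $R_j=(S_n-n^{-1}x_jx_j^{\mathrm T}+\eta I_p)^{-1}$. The difference $R_j-R=n^{-1}R_jx_jx_j^{\mathrm T}R$ has rank at most one and norm at most $1/\eta$. As $B_{jj}=1-n^{-1}x_j^{\mathrm T}Rx_j$, the same identity gives $Rx_j=B_{jj}R_jx_j$.

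Let $C$ be a nonrandom matrix of bounded norm. Then $W=\Sigma^{1/2}CR_j\Sigma^{1/2}$ has bounded norm and is independent of $z_j$. By Assumption 3, given $W$, the form $x_j^{\mathrm T}CR_jx_j=z_j^{\mathrm T}Wz_j$ has mean $\mathrm{tr}(W)$ and variance
$$\Delta\sum_kW_{kk}^2+\mathrm{tr}(W^2)+\mathrm{tr}(WW^{\mathrm T})=O(n).$$
Also $\mathrm{tr}(W)=\mathrm{tr}(\Sigma CR)+O(1)$ and $0<B_{jj}\leqslant1$. Hence, uniformly in $j$,
$$n^{-1}E\bigl|x_j^{\mathrm T}CRx_j-B_{jj}\mathrm{tr}(\Sigma CR)\bigr|=O(n^{-1/2}).\tag{S5}$$

Take $C=(b\Sigma+\eta I_p)^{-1}$, so that $C-R=C(S_n-b\Sigma)R$. Taking traces and averaging (S5) over $j$ gives
$$n^{-1}\mathrm{tr}(C-R)=(b_{1n}-b)\,n^{-1}\mathrm{tr}(\Sigma CR)+o_{\mathrm p}(1).$$
On the other hand, $\eta n^{-1}\mathrm{tr}(R)=b_{1n}-1+\tau_n$, while $\eta n^{-1}\mathrm{tr}(C)\to b-1+\tau$ by (S4). It follows that
$$(b_{1n}-b)\{1+\eta n^{-1}\mathrm{tr}(\Sigma CR)\}=o_{\mathrm p}(1).$$
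Both $\Sigma C$ and $R$ are positive semidefinite, so the factor in braces is at least one. Thus $b_{1n}\to b$ in probability.

Next take $C=I_p$ in (S5). This shows that $B_{jj}-\{1+n^{-1}\mathrm{tr}(\Sigma R)\}^{-1}\to0$ in mean, uniformly in $j$. The subtracted term does not depend on $j$, and the $B_{jj}$ have average $b_{1n}$. Hence $n^{-1}\sum_j|B_{jj}-b|\to0$ in probability.

Finally, for any $\mu$ and each $\eta>0$, we now have
$$\int\frac{x}{x+\eta}\,\mathrm dF_n(x)=\frac{1-b_{1n}}{\tau_n}\to\frac{1-b}{\tau}\leqslant\frac{C_1}{\eta}$$
in probability. Every subsequence has a further subsequence along which this holds almost surely for all rational $\eta>0$. Along it the bound makes $(F_n)$ tight, and the limits determine the Stieltjes transform of any limit point. So $F$ exists and $b_1=b$. □

Suppose now only that Assumptions 1, 3 and 4 hold, $\tau>0$ and $F$ exists. The spectral distribution of $\Sigma$ converges along a subsequence to some $H$ on $[c_1,C_1]$, so $b_1$ still satisfies (S4). Letting $\eta\downarrow0$ there shows that the limit of $b_1$ is either 0 or $1-\tau$. Since $b_1\geqslant\max(1-\tau,0)$,
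$$\lim_{\eta\downarrow0}b_1=\max(1-\tau,0).\tag{S6}$$
This also holds when $\tau=0$, because then $b_1=1$.

*Proof of Theorem 1 for varying $\eta$.* Only (S1) needs checking. The $b_{kn}$ are nondecreasing in $\eta$. Monotone functions that converge pointwise in probability to a continuous function on a compact interval converge uniformly in probability, as comparison on a finite grid shows.

If $\liminf\eta>\eta_0>0$, apply this on $[\eta_0,\infty]$, giving every function the value one at infinity. On this interval $b_1\geqslant b_1(\eta_0)>0$.

If $\tau<1$, apply it on $[0,\infty]$, setting $b_{kn}(0)=1-\tau_n$ and $b_k(0)=1-\tau$. The inequalities $1-\tau\leqslant b_2\leqslant b_1$ and (S6) give both continuity at zero and the lower bound on $b_1$. □

### S4. Proofs of the remarks and of Proposition 1

*Proof of Remarks 2 and 3.* The first formula for $v(M)$ gives
$$v_n\geqslant\mathrm{var}(\varepsilon_1^2)\,n^{-1}\sum_jB_{jj}^2\geqslant\mathrm{var}(\varepsilon_1^2)\,b_{1n}^2.$$
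With (S1) and (S3), this proves the bound in Remark 2.

For fixed $\eta$ and $\tau>0$, every subsequence has a further subsequence to which Lemma 2 applies. Hence $a_n=n^{-1}\sum_j(1-B_{jj})^2\to(1-b_1)^2$ in probability. For $\tau=0$ the same holds because $a_n\leqslant\tau_n$. Substitution in (S3) proves Remark 3. □

*Proof of Proposition 1(i).* Here $\tau\geqslant1$. Restrict attention to a subsequence along which $\eta\to0$ and the spectral distribution of $\Sigma$ converges, and set $\beta=0$ elsewhere. Monotonicity in $\eta$, Lemma 2 and (S6) give $\delta_n=E(b_{1n})\to0$.

The matrix $P=S_n(S_n+\eta I_p)^{-1}$ has diagonal entries in $[0,1]$ and trace $n(1-b_{1n})$. Some nonrandom index $k=k_n$ therefore satisfies $E(P_{kk})\geqslant(1-\delta_n)/\tau_n$, whence
$$\liminf\mathrm{pr}\{P_{kk}>1/(2\tau)\}\geqslant1/(2\tau).$$
Take $\beta$ along the $k$th coordinate axis with $\eta\|\beta\|^2=\delta_n^{1/2}$. Since $b_{1n}=O_{\mathrm p}(\delta_n)$, the ratio $r_n/b_{1n}=\delta_n^{1/2}P_{kk}/b_{1n}$ is not bounded in probability. But $X\beta=Y-\varepsilon$ gives
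$$r_n/b_{1n}\leqslant2\hat\sigma^2+2\varepsilon^{\mathrm T}B\varepsilon/\mathrm{tr}(B),$$
and the last term has mean $2\sigma^2$. So $\hat\sigma^2$ is not bounded in probability.

To see that Assumption 5 can hold, take $x_i\sim N(0,I_p)$ and $\tau\geqslant1$. For each fixed $\eta$, Lemma 2 gives
$$n^{-1}\{\mathrm{tr}(A_{1n}^2)-\mathrm{tr}(A_{1n}\circ A_{1n})\}=n^{-1}\sum_{j\ne k}B_{jk}^2\to b_2-b_1^2$$
in probability. This limit is positive. Indeed, differentiating (S4) and using $\eta b_1'=b_1-b_2$ yields
$$b_1-b_2=\frac{b_2\tau\eta}{(b_1+\eta)^2}<\frac{b_2\tau}{b_1+\eta}=\frac{b_2(1-b_1)}{b_1}.$$
A diagonal selection now gives a sequence $\eta\to0$ with $\mathrm{pr}(\sum_{j\ne k}B_{jk}^2>n^{2/3})\to1$. Assumption 5(ii) holds for it because $\mathrm{tr}(A_{1n}^2\circ A_{1n}^2)\leqslant n$. Assumption 5(i) holds because $1\geqslant a_n\geqslant(1-b_{1n})^2\to1$ in probability. □

*Proof of Proposition 1(ii).* We use standard facts about the square Wishart matrix $G=n^{-1}XX^{\mathrm T}$ (Bai & Silverstein, 2010): $\|G\|=O_{\mathrm p}(1)$, $n^{-1}\mathrm{tr}(G^2)\to\int x^2\,\mathrm dF(x)=2$, and $n^{-1}\sum_jG_{jj}^2\to1$, with convergence in probability. Since $\|\eta A_{1n}-G\|\leqslant\|G\|^2/\eta$,
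$$\|A_{1n}\|=O_{\mathrm p}(\eta^{-1}),\qquad\sum_{j\ne k}B_{jk}^2=n\eta^{-2}\{1+o_{\mathrm p}(1)\}.$$
Thus Assumption 5 holds with $a=0$, both $b_{1n}$ and $b_1$ tend to one, and $\eta^2v_n\to2$ in probability. However,
$$\eta^2\sigma_{\hat\sigma}^2=\frac2{b_1^2}\int\Bigl(\frac{\eta x}{x+\eta}\Bigr)^2\mathrm dF(x)\to4.$$
The statistic in (4) therefore has conditional second moment, given $X$, tending to $1/2$ in probability. Restricting it to the event that this moment is below $3/4$ and applying Fatou's lemma excludes a standard normal limit. □

## REFERENCES

BAI, Z. & SILVERSTEIN, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. New York: Springer.

BAI, Z. & ZHOU, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* **18**, 425–42.

BHANSALI, R. J., GIRAITIS, L. & KOKOSZKA, P. S. (2007). Convergence of quadratic forms with nonvanishing diagonal. *Statist. Prob. Lett.* **77**, 726–34.

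CHOI, S. & PARK, G. (2024). Asymptotic bias of the $\ell_2$-regularized error variance estimator. *J. Korean Statist. Soc.* **53**.

DICKER, L. H. & ERDOGDU, M. A. (2017). Flexible results for quadratic forms with applications to variance components estimation. *Ann. Statist.* **45**, 386–414.

JIANG, J. (1996). REML estimation: Asymptotic behavior and related topics. *Ann. Statist.* **24**, 255–86.

KELEJIAN, H. H. & PRUCHA, I. R. (2001). On the asymptotic distribution of the Moran I test statistic with applications. *J. Economet.* **104**, 219–57.

LAM, T., DÖRNEMANN, N. & DETTE, H. (2026). Central limit theorems for high-dimensional ridge regression under uniform subsampling. arXiv:2610.38763.

LINDEBERG, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.* **15**, 211–25.

LIU, X., ZHENG, S. & FENG, X. (2020). Estimation of error variance via ridge regression. *Biometrika* **107**, 481–8.

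MOSSEL, E., O'DONNELL, R. & OLESZKIEWICZ, K. (2010). Noise stability of functions with low influences: Invariance and optimality. *Ann. Math.* **171**, 295–341.

PRIVAULT, N. & SERAFIN, G. (2022). Berry–Esseen bounds for functionals of independent random variables. *Electron. J. Prob.* **27**. arXiv:2010.04387.

ROTAR', V. I. (1979). Limit theorems for polylinear forms. *J. Mult. Anal.* **9**, 511–30.

SILVERSTEIN, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Mult. Anal.* **55**, 331–9.

WANG, R. & XU, X. (2021). A Bayesian-motivated test for high-dimensional linear regression models with fixed design matrix. *Statist. Papers* **62**, 1821–52.

YASKOV, P. (2016). A short proof of the Marchenko–Pastur theorem. *C. R. Math.* **354**, 319–22.
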